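# RECOVERING THE FAST PROCESS FROM SLOWLY SAMPLED MULTISCALE DATA: REVERSIBLE DYNAMICS WITH GENERIC ONE-WAY COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar slow variable integrates a function $F$ of an unobserved fast diffusion, and tends to a Brownian motion as the scale parameter $\epsilon$ goes to zero. We ask whether the fast process can be recovered from $N$ samples of the slow variable, taken at a fixed interval. The fast process is assumed elliptic, reversible and unaffected by the slow variable, with state space a closed manifold of dimension at least two. Let $A$ be its generator. For every such $A$ and generic smooth $F$, we prove that all eigenvalues of $A+\theta F$ at real $\theta\neq0$ are analytic continuations of the largest one. It follows that the $\epsilon$-expansions of the leading eigenvalues of the multiscale operator, and of the overlaps of their eigenfunctions, determine the manifold, $A$ and $F$, up to coordinates and redundant variables.

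We then find the sample size required. If $\epsilon$ is known and the coefficients lie in a known compact class, these generic systems can be estimated consistently when $N$ grows faster than every power of $1/\epsilon$. If the slow equation contains noise, no fixed power suffices for all such classes, even when $A$ is known.

**Key words.** multiscale diffusion, homogenization, partial observation, identifiability, analytic continuation of eigenvalues, sample size

**AMS subject classifications.** 62M05, 60J60, 35B27, 47A55, 58J50, 81Q20

## 1. Introduction.

Homogenization replaces the fast variables of a multiscale system by a few effective coefficients. This paper is about what can be learned of the fast variables themselves, when only a slow variable is observed and only on the slow time scale. We consider

$$dX_t=\frac1\epsilon F(Y_t)\,dt+\alpha\,dW_t,\qquad Y_t\ \text{a diffusion with generator}\ \frac1{\epsilon^2}A. \tag{1.1}$$

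Here $Y_t$ is stationary, elliptic and reversible on a closed manifold $\Omega$, the function $F$ has mean zero, and $W_t$ is an independent Wiener process. In shear dispersion [4, 17], $\Omega$ plays the role of the cross-section and $F$ that of the velocity profile. The data are $X_0,X_\tau,\dots,X_{N\tau}$, with $\tau>0$ fixed and $\epsilon\to0$.

The literature on multiscale estimation is mainly concerned with the homogenized equation. Its coefficients can be obtained by subsampling [19, 3] or by filtering [1, 2]. Crommelin and Vanden-Eijnden [10] obtain them from the leading eigenpairs of the multiscale operator, which they expand in $\epsilon$ up to the homogenized term. Among the limitations of their method, they point out that it gives no access to the equations of unobserved variables. Identifiability of such equations has been studied for particular families, such as near-linear ones [8], using moments at all times.

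Slow sampling adds a difficulty of its own. The limit of (1.1) is a Brownian motion, in which $(\Omega,A,F)$ is reduced to one number. The eigenvalues that describe the fast relaxation enter the data through factors $\exp(-c\tau/\epsilon^2)$. This suggests that exponentially many samples are needed to see the fast process.

We show that the leading eigenpairs already contain the fast process. Suppose that $\dim\Omega\ge2$. For every $A$, and for $F$ in a residual set, we prove the following.

* Every eigenvalue of $A+\theta F$ at real $\theta\ne0$ is an analytic continuation of the largest one (theorem 2).
* The expansions of the leading eigenvalues, and of the overlaps of their eigenfunctions, determine $\Omega$, $A$, $F$ and $\alpha$. Any other system of the form (1.1) with the same expansions is the given one, in other coordinates and possibly with redundant variables (theorem 7).
* With $\epsilon$ known, the system can be estimated consistently within any compact class provided that
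$$\frac{\log N}{\log(1/\epsilon)}\to\infty. \tag{1.2}$$
If $\alpha>0$ and (1.2) fails, there are two such generic systems that are not isomorphic and cannot be told apart (theorem 8).

The first statement is the main step. Bender and Wu [6] discovered that the levels of the quartic oscillator with a given parity are branches of one analytic function, and Eremenko and Gabrielov [11] proved this. Their methods belong to ordinary differential equations in the complex domain. We know of no earlier result of this kind for generic potentials in higher dimension. Our proof uses the many near-crossings among the semi-excited states of a potential well, whose energies were described by Sjöstrand [21].

Several other ingredients are borrowed. Section 3 is an application of Nagaev's spectral method [18]. High-order expansions of the leading eigenvalue in shear dispersion were studied in [17]. Analytic continuation inside the span of ground states underlies the numerical method of [12]. Generic simplicity arguments like the one in appendix A go back to [23]. The coordinates in section 5.1 are iterated quadratic variations, as in [14], and are treated by a transversality argument in the manner of [22].

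Section 2 fixes notation. In section 3 we determine which quantities can be estimated from polynomially many samples. Section 4 contains the continuation theorem, and section 5 its consequences for inference. The restrictions of our results are discussed in section 6.

## 2. Mathematical preliminaries.

A *system* is a quadruple $S=(\Omega,A,F,\alpha)$. The space $\Omega$ is a closed connected Riemannian manifold of dimension $m$, and

$$A=\tfrac12\Delta+\tfrac12\nabla\log\rho\cdot\nabla,$$

where $\rho$ is the smooth positive density of a probability measure $\mu$. The metric is thus part of $A$. Furthermore $\alpha\ge0$, and $F$ lies in the space $C_0^\infty$ of real smooth functions with $\int F\,d\mu=0$. We write $\|F\|$ for the supremum norm.

A system $S'$ is a *lift* of $S$ if $\alpha'=\alpha$ and there is a smooth surjection $\pi:\Omega'\to\Omega$ with

$$F'=F\circ\pi,\qquad A'(f\circ\pi)=(Af)\circ\pi\quad\text{for all } f\in C^\infty(\Omega). \tag{2.1}$$

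If $\pi$ is a diffeomorphism, the systems are *isomorphic*. A lift produces increments of $X_t$ with exactly the same law, so no data can exclude it. Comparing second-order terms in (2.1) shows that $\pi$ is a Riemannian submersion. Hence $m'\ge m$, and $\pi$ is a Riemannian covering if $m'=m$.

A *compact class* is a set of systems, on finitely many manifolds, that is compact for convergence of $\alpha$ and $C^\infty$ convergence of the metric, $\rho$ and $F$.

For $\theta\in\mathbb C$ put $H(\theta)=A+\theta F$, acting in $L^2(\mu)$. We use standard analytic perturbation theory [15] throughout. The operator $H(\theta)$ has compact resolvent and is symmetric for the bilinear pairing $\int fg\,d\mu$. Its eigenvalues $z$ satisfy

$$\operatorname{Re}z\le|\theta|\,\|F\|,\qquad|\operatorname{Im}z|\le|\theta|\,\|F\|. \tag{2.2}$$

For real $\theta$ we list them as $\lambda_0(\theta)>\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$. By the min-max principle, for each $k$,

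$$\lim_{\theta\to+\infty}\frac{\lambda_k(\theta)}\theta=\max F,\qquad\lim_{\theta\to-\infty}\frac{\lambda_k(\theta)}\theta=\min F. \tag{2.3}$$

Let $\phi_\theta>0$ be the eigenfunction for $\lambda_0(\theta)$ with $\int\phi_\theta\,d\mu=1$. Define the real-analytic functions

$$\Lambda(\theta)=\lambda_0(\theta)+\tfrac12\alpha^2\theta^2,\qquad K(\theta,\theta')=\int\phi_\theta\,\phi_{\theta'}\,d\mu. \tag{2.4}$$

They satisfy $\Lambda(0)=\Lambda'(0)=0$ and $K(\theta,0)=1$. We denote by $c_M(S)$ the vector of Taylor coefficients at the origin of $\Lambda$ and $\log K$, up to total order $M$.

These functions describe the leading eigenpairs of the diffusion operator of (1.1),

$$\mathscr L=\tfrac12\alpha^2\partial_x^2+\epsilon^{-1}F\,\partial_x+\epsilon^{-2}A .$$

Indeed, for fixed $p$ and small $\epsilon$, the function $e^{ipx}\phi_{i\epsilon p}(y)$ is an eigenfunction of $\mathscr L$ with eigenvalue $\epsilon^{-2}\Lambda(i\epsilon p)$. Homogenization retains only $\Lambda''(0)$.

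Finally, put $T=\tau/\epsilon^2$. There are $r,\gamma>0$ such that for complex $|\theta|\le r$ and $T\ge2$ we have $|\lambda_0(\theta)|\le\gamma$, and the kernel of $e^{TH(\theta)}$ with respect to $\mu$ is

$$e^{TH(\theta)}(y,y')=e^{T\lambda_0(\theta)}\,\frac{\phi_\theta(y)\phi_\theta(y')}{K(\theta,\theta)}+O(e^{-2\gamma T}). \tag{2.5}$$

In operator norm this follows from the spectral gap of $A$. It holds uniformly in $y,y'$ because $e^{H(\theta)}$ is bounded from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$. The remainder is holomorphic in $\theta$, and the constants are uniform on compact classes.

## 3. Statistical inference of the leading eigenpairs.

Write $\xi_i=X_{i\tau}-X_{(i-1)\tau}$ for the observed increments.

**THEOREM 1.** *Let $M\ge2$ and let $\epsilon$ be small.*

*(a) There is a statistic $\hat c_M$, computed from $\xi_1,\dots,\xi_N$, $\epsilon$ and $\tau$, such that uniformly on compact classes*

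$$\hat c_M-c_M(S)=O_P\big(\epsilon^{-M}N^{-1/2}+e^{-\gamma T}\big). \tag{3.1}$$

*(b) Suppose that $\alpha,\alpha'>0$ and $c_{2M}(S)=c_{2M}(S')$. Then the total variation distance between the two laws of $(\xi_1,\dots,\xi_N)$ is at most $(1+C\epsilon^{M-1})^N-1$, where $C$ is independent of $\epsilon$ and $N$.*

So each Taylor coefficient can be estimated from polynomially many samples. For $\alpha>0$, a sample of given polynomial size reveals no more than finitely many of them.

*Proof of theorem 1.* (a) Put $\kappa=\log K$. The Feynman–Kac formula and (2.5) give, for $\theta,\theta'$ in a fixed complex neighborhood of zero,

$$\log\mathbb E\,e^{(\theta\xi_1+\theta'\xi_2)/\epsilon}=T\Lambda(\theta)+T\Lambda(\theta')+\kappa(\theta,\theta')-\kappa(\theta,\theta)-\kappa(\theta',\theta')+O(e^{-\gamma T}). \tag{3.2}$$

By Cauchy's estimates we may compare Taylor coefficients. Those on the left are, up to factorials, the joint cumulants of $(\xi_1,\xi_2)$ divided by powers of $\epsilon$. Since $\kappa(\theta,0)=0$, the mixed coefficients give all of $\kappa$. The pure coefficients then give $\Lambda$. Thus, up to $O(e^{-\gamma T})$, the vector $c_M(S)$ is a known linear function of the cumulants of order at most $M$, with coefficients $O(\epsilon^{-M})$. We define $\hat c_M$ by inserting the empirical cumulants of the pairs $(\xi_i,\xi_{i+1})$.

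Taking $|\theta|,|\theta'|\le\epsilon$ in (3.2) shows that each moment of $\xi_1$ is bounded uniformly in $\epsilon$. By the spectral gap, the correlation between functions of $(\xi_i,\xi_{i+1})$ and of $(\xi_j,\xi_{j+1})$ decays geometrically in $j-i$, again uniformly. The empirical moments therefore have variance $O(1/N)$. Cumulants are polynomials in the moments, so (3.1) follows.

(b) Let $k(y;\xi,y')$ be the density of $(\xi_1,Y_\tau)$ given $Y_0=y$, with respect to $d\xi\,\mu(dy')$. With $\theta=i\epsilon p$, its Fourier transform in $\xi$ is $e^{-\alpha^2\tau p^2/2}e^{TH(\theta)}(y,y')$. Let $\tilde k$ be the function with Fourier transform

$$\chi(\epsilon p)\,e^{T\Lambda^M(\theta)}\,\frac{\phi^M_\theta(y)\,\phi^M_\theta(y')}{K^M(\theta)}.$$

Here $\Lambda^M$, $\phi_\theta^M=\sum_{j\le M}\theta^j\phi^{(j)}$ and $K^M$ are the Taylor polynomials of degree $M$ of $\Lambda$, $\phi_\theta$ and $K(\theta,\theta)$. The smooth cutoff $\chi$ equals one near zero and is the same for both systems. Its support is so small that, on it, $|K^M|\ge\frac12$ and the real parts of $\Lambda(\theta)$ and $\Lambda^M(\theta)$ are at most $-c|\theta|^2$.

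The difference of the two transforms, and its derivative in $p$, are bounded by

$$C\epsilon^{M-1}(1+|p|)^{M+2}e^{-cp^2}. \tag{3.3}$$

Where $\chi=1$, this follows from (2.5) and $T|\Lambda-\Lambda^M|\le C\epsilon^{M-1}|p|^{M+1}$. Elsewhere $1/\epsilon\le C|p|$. There each transform and its derivative is $O(|p|e^{-cp^2})$, in the case of $k$ by the Feynman–Kac formula, and (3.3) holds again.

The $L^1$ norm of a function on $\mathbb R$ is bounded by a constant times the $H^1$ norm of its Fourier transform. Hence

$$\sup_y\iint|k-\tilde k|\,d\xi\,\mu(dy')\le C\epsilon^{M-1}.$$

The density of $(\xi_1,\dots,\xi_N)$ is the integral of a chain of $N$ kernels $k$ over the fast variables. Replacing each $k$ by $\tilde k$ changes it by at most $(1+C\epsilon^{M-1})^N-1$ in $L^1$. The new function depends only on $\Lambda^M$, $K^M$ and the numbers $\int\phi^{(j)}\phi^{(l)}d\mu$ with $j,l\le M$, where $\phi^{(0)}=1$. It is therefore the same for $S$ and $S'$. □

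## 4. Analytic continuation of the leading eigenpair.

Consider the curve

$$\Sigma=\{(\theta,z)\in\mathbb C^2:\ z\text{ is an eigenvalue of }H(\theta)\}.$$

Let $\Sigma^s$ be the subset where $z$ is algebraically simple. Locally $\Sigma^s$ is the graph of a holomorphic function of $\theta$, with a holomorphic eigenfunction. We say that $F$ has the *continuation property* if all points of $\Sigma$ with real $\theta\neq0$ belong to one connected component of $\Sigma^s$.

**THEOREM 2.** *Let $m\ge2$. For every $A$ as in section 2, the functions $F$ with the continuation property form a residual subset of $C_0^\infty$.*

Some $F$ must be excluded. If $A$ and $F$ have a common symmetry, continuation of $\phi_\theta$ only reaches invariant eigenfunctions.

The proof has three steps. Generically $\Sigma$ has no singular points away from $\theta=0$, so that its different pieces cannot meet there. Each piece containing one of the real eigenvalue branches contains infinitely many. Finally, near-crossings at large $\theta$ force all but finitely many branches into the same piece. Adding a constant to $F$ only shears $\Sigma$, so we drop the condition $\int F\,d\mu=0$ until the end of the section.

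### 4.1. Components of the curve.

Near a point of $\Sigma$, let $d(\theta,z)$ be the characteristic polynomial of $H(\theta)$ on the range of the Riesz projection belonging to that point. Locally $\Sigma=\{d=0\}$. The point is *singular* if $\partial_\theta d=\partial_zd=0$ there. We call $F$ *nonsingular* if $\Sigma$ has no singular point with $\theta\ne0$.

**LEMMA 3.** *The nonsingular $F$ form a $G_\delta$ subset of $C^\infty(\Omega)$. Any $F$ can be made nonsingular by an arbitrarily small smooth perturbation supported in a prescribed closed ball.*

The proof is in appendix A.

Let $F$ be nonsingular. Then $\Sigma^*=\Sigma\cap\{\theta\ne0\}$ is a closed complex submanifold of $(\mathbb C\setminus\{0\})\times\mathbb C$. Its points outside $\Sigma^s$ are the critical points of the function $\theta$. They are isolated, because the spectrum of each $H(\theta)$ is discrete. Removing them does not disconnect any component.

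An eigenspace of dimension at least two gives a singular point. Hence all eigenvalues are simple for real $\theta\ne0$. We call the graph of $\lambda_k$ over $\theta>0$ the *$k$th sheet*, and denote by $\mathcal C_k$ the component of $\Sigma^*$ that contains it.

**LEMMA 4.** *If $F$ is nonsingular and not constant, each $\mathcal C_k$ contains infinitely many sheets.*

*Proof of lemma 4.* Fix $\mathcal C=\mathcal C_k$. For $t>0$ and $\theta\ne0$ put

$$\Theta_t(\theta)=\sum_{z:\,(\theta,z)\in\mathcal C}e^{tz},$$

counting algebraic multiplicity. We first show that $\Theta_t$ extends to an entire function of exponential type.

The eigenvalues of $H(\theta)$ can be written as $z_j=\langle H(\theta)f_j,f_j\rangle$ with orthonormal Schur vectors $f_j$. Jensen's inequality then gives

$$\sum_j|e^{tz_j}|\le e^{t|\theta|\|F\|}\operatorname{tr}e^{tA}. \tag{4.1}$$

Using this with $t/2$ shows that the tails of the series are locally uniformly small. So $\Theta_t$ is continuous.

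For an integer $p>m/2$, the set $\Sigma$ is the zero set of the regularized determinant

$$D(\theta,z)={\det}_p\big(I-(\theta F+1-z)(1-A)^{-1}\big).$$

This is an entire function of finite order [20, chapter 9]. Therefore the area of $\Sigma$ in a ball of radius $R$ grows at most polynomially in $R$ [16].

Let $g$ be a test function on $\mathbb C\setminus\{0\}$. Let $\chi_R(z)=\chi(z/R)$, where $\chi$ is a test function equal to one on the unit disc. Stokes' theorem on $\mathcal C$ gives

$$\int_{\mathcal C}\chi_R\,e^{tz}\,\bar\partial g\wedge d\theta=-\int_{\mathcal C}g\,e^{tz}\,d\chi_R\wedge d\theta .$$

By (2.2), $|e^{tz}|\le Ce^{-tR}$ in the integral on the right, which therefore tends to zero. The left side tends to $\int\Theta_t\,\bar\partial g\wedge d\theta$. Thus $\Theta_t$ is holomorphic for $\theta\ne0$, and (4.1) gives the claim.

Suppose now that the sheets in $\mathcal C$ are indexed by a finite set $I$, and put $\sigma=\sum_{j\in I}\lambda_j$ for $\theta>0$. By Newton's identities, $e^{t\sigma}$ is a polynomial in $\Theta_t,\Theta_{2t},\dots,\Theta_{|I|t}$. It therefore extends to an entire function $G_t$ of exponential type. Since $G_1=(G_{1/q})^q$ for every positive integer $q$, the function $G_1$ has no zeros. By Hadamard's theorem, $\sigma$ is affine.

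By Rellich's theorem, each sheet continues as a real-analytic eigenvalue branch through $\theta=0$. For $\theta<0$ this branch has a fixed rank, because the spectrum is simple. By (2.3), the slope of $\sigma$ equals both $|I|\max F$ and $|I|\min F$. This is a contradiction. □

### 4.2. Near-crossings.

The next lemma says that, under suitable bounds, two sheets lie in the same component if their tangent lines cross. It allows many sheets to come together at once.

**LEMMA 5.** *Let $F$ be nonsingular. There is a constant $C_*$, depending only on $\|F\|$, with the following property. Let $0<s<s'$, $\eta=s'-s$, $\ell\ge1$ and*

$$C_*\,\ell\,\eta^{3/2}\le g\le\eta\le1.$$

*Put $a_j(\theta)=\lambda_j(s)+(\theta-s)\lambda_j'(s)$ for $0\le j<\ell$, and assume that*

*(i) $\lambda_{\ell-1}(s)-\lambda_\ell(s)\ge1$;*

*(ii) $\lambda_j''(s)\le2$ for $j<\ell$;*

*(iii) $|a_j-a_l|\ge g$ at both $s$ and $s'$, for $j\ne l$.*

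*Then $H(s')$ has exactly one eigenvalue within $g/8$ of $a_j(s')$, and the corresponding point of $\Sigma$ lies in $\mathcal C_j$. If $a_j-a_l$ changes sign on $[s,s']$, then $\mathcal C_j=\mathcal C_l$.*

*Proof of lemma 5.* Write $\lambda_j=\lambda_j(s)$, and let $F_{jl}$ be the matrix of $F$ in a real orthonormal eigenbasis of $H(s)$. Second-order perturbation theory gives

$$\sum_{i\le j}\lambda_i''(s)=2\sum_{i\le j<l}\frac{F_{il}^2}{\lambda_i-\lambda_l}.$$

All terms on the right are nonnegative. By (ii),

$$\sum_{l>j}\frac{F_{jl}^2}{\lambda_j-\lambda_l}\le\ell\qquad(j<\ell). \tag{4.2}$$

Split the matrix as $F=F^0+F^1+F^2$. The part $F^0$ consists of the diagonal and the block $j,l\ge\ell$. The part $F^1$ consists of the remaining entries with $|\lambda_j-\lambda_l|\le\eta$. On the entries belonging to $F^2$ put $B_{jl}=F_{jl}/(\lambda_l-\lambda_j)$, and put $B_{jl}=0$ elsewhere. Then $B$ preserves the domain of $H(s)$, and $[H(s),B]=-F^2$. We have $\|F^0\|\le\|F\|$, and estimating Hilbert–Schmidt norms by (4.2) gives

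$$\|F^1\|\le\sqrt2\,\ell\,\eta^{1/2},\qquad\|B\|\le\sqrt2\,\ell\,\eta^{-1/2}.$$

Let $\mathbb D$ be the closed disc with diameter $[s,s']$. For $\theta=s+\zeta\in\mathbb D$,

$$H(\theta)(I+\zeta B)=(I+\zeta B)\big(H(s)+\zeta F^0\big)+\zeta F^1+\zeta^2(FB-BF^0).$$

If $C_*$ is large, then $\|\zeta B\|\le\frac12$ and $\eta(1+\|F\|)\le\frac18$. So $H(\theta)$ is similar to $H(s)+\zeta F^0$ plus an operator of norm at most $C\ell\eta^{3/2}<g/8$.

The operator $H(s)+\zeta F^0$ is the direct sum of $\operatorname{diag}(a_j(\theta))$ and an operator with numerical range in $\operatorname{Re}z\le\lambda_\ell+\frac18$. We switch on the perturbation continuously and use (i). This shows that $H(\theta)$ has no eigenvalue on the line $\operatorname{Re}z=\lambda_\ell+\frac12$ and exactly $\ell$ to its right. We call these the upper eigenvalues.

On $\partial\mathbb D$, the modulus of an affine function with real coefficients is smallest at $s$ or $s'$. So (iii) holds on all of $\partial\mathbb D$. There the same perturbation argument gives exactly one eigenvalue $z_j(\theta)$ within $g/8$ of each $a_j(\theta)$. It is continuous along the circle and equals $\lambda_j$ at $s$, so it stays in $\mathcal C_j$. This proves the first assertion.

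Fix a component $\mathcal C$. For $\theta\in\mathbb D$ form the product

$$\mathcal R(\theta)=\prod(z-z')$$

over all pairs of upper eigenvalues with $(\theta,z)\in\mathcal C$ and $(\theta,z')\notin\mathcal C$. All points of $\Sigma^*$ near a given one lie in the same component, so $\mathcal R$ is holomorphic. By construction it has no zeros, and its winding number along $\partial\mathbb D$ is zero.

On the other hand, $z_j-z_l$ has the same winding number as $a_j-a_l$. This is one if $a_j-a_l$ changes sign on $[s,s']$, and zero otherwise. Hence no pair with $\mathcal C_j=\mathcal C\ne\mathcal C_l$ changes sign. □

### 4.3. Asymptotics for large $\theta$.

Suppose that $F$ attains its maximum at a single point $y_0$, and that $-\nabla\nabla F(y_0)$ has eigenvalues $\omega_1^2,\dots,\omega_m^2$ with $\omega_i>0$. With $h=\theta^{-1/2}$, the operator $h^2(\theta F(y_0)-H(\theta))$ is unitarily equivalent to

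$$-\tfrac12h^2\Delta+F(y_0)-F+h^2V$$

for a smooth function $V$.

We use the following theorem of Sjöstrand [21]; see also [9]. If the $\omega_i$ are rationally independent and $\delta>0$, the eigenvalues of this operator below $h^\delta$ are given, with multiplicity and up to $O(h^\infty)$, by the values of a smooth symbol at the points $\iota=h(n+\frac12)$, $n\in\mathbb N_0^m$. The Taylor series of the symbol in $(\iota,h)$ is the quantum Birkhoff normal form at $y_0$, with linear part $\omega\cdot\iota$.

Taylor expansion puts this in the form we need. There are real polynomials $e_j(n)$ of degree at most $j+1$, depending only on the germs of $A$ and $F$ at $y_0$, with $e_0(n)=\omega\cdot(n+\frac12)$. For a fixed $J$ set

$$E_n(\theta)=\sum_{j=0}^Je_j(n)\,\theta^{-j/2},\qquad\nu_n(\theta)=\theta F(y_0)-\theta^{1/2}E_n(\theta). \tag{4.3}$$

Arrange the numbers $\nu_n(\theta)$ with $e_0(n)\le2\theta^{1/4}$ in decreasing order, starting from rank $0$. If $\nu_n(\theta)$ has rank $k$ and $E_n(\theta)\le\theta^{1/4}$, then for large $\theta$

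$$|\lambda_k(\theta)-\nu_n(\theta)|\le C_J\,\theta^{1/2-J/4}. \tag{4.4}$$

Let $Q$ be the quadratic part of $e_1$. We impose two conditions:

$$|\omega\cdot v|\ge c\,|v|^{1-m}\quad\text{for all }v\in\mathbb Z^m\setminus\{0\}, \tag{4.5a}$$

$$Q\ \text{is not constant on}\ \{\iota\in(0,\infty)^m:\ \omega\cdot\iota=1\}. \tag{4.5b}$$

Condition (4.5a) has a standard consequence. For large $L$ and every $x\in\mathbb R^m$, there is $v\in\mathbb Z^m$ with

$$|v-x|\le L,\qquad|\omega\cdot(v-x)|\le CL^{1-m}. \tag{4.6}$$

Indeed, the convex body $\{|v|\le L,\ |\omega\cdot v|\le\frac c2L^{1-m}\}$ contains no nonzero lattice point, and its volume is bounded below independently of $L$. By Minkowski's second theorem its successive minima are bounded. So the lattice translates of a fixed multiple of it cover $\mathbb R^m$, and rescaling $L$ gives (4.6).

**LEMMA 6.** *Let $m\ge2$. Suppose that $F$ is nonsingular, attains its maximum at a single nondegenerate point, and satisfies (4.5). Then $\mathcal C_k=\mathcal C_{k+1}$ for all large $k$.*

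*Proof of lemma 6.* Order the labels $n$ by increasing $e_0(n)$, and call this the harmonic order. Let $R$ be the value of $e_0$ at the label of rank $k$. Put

$$\mathcal N=\{n:e_0(n)\le3R\},\qquad\mathcal I=[R^{2m+1},R^{2m+4}],\qquad g=R^{-20m}.$$

The set $\mathcal N$ has $O(R^m)$ elements. The order $J$ will be fixed in terms of $m$ alone, and all estimates are for $R\to\infty$.

For $n\in\mathcal N$ and complex $\theta$ within distance one of $\mathcal I$, formula (4.3) gives

$$E_n-e_0(n)=O(R^2|\theta|^{-1/2})=o(1),\qquad\nu_n'=O(1),\qquad\nu_n''=o(1). \tag{4.7}$$

For real $\theta$ in this range, the other labels in the list preceding (4.4) have $E_n\ge3R-O(1)$. So the numbers $\nu_n$ with $E_n\le5R/2$ agree, rank by rank, with the largest eigenvalues of $H(\theta)$, up to an error $R^{-\beta}$. We can make $\beta$ as large as we wish by the choice of $J$.

*Step 1: separated points.* For distinct $n,n'\in\mathcal N$ and $\theta\in\mathcal I$,

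$$\nu_{n'}'-\nu_n'=\tfrac12\theta^{-1/2}\big[\omega\cdot(n-n')+O(R^3/\theta)\big].$$

The first term in brackets has modulus at least $cR^{1-m}$. The second is $O(R^{2-2m})$, which is of smaller order because $m\ge2$. Hence $\nu_n-\nu_{n'}$ is monotone on $\mathcal I$, with slope at least $cR^{-2m-1}$ in modulus.

Call $s\in\mathcal I$ *separated* if the numbers $\nu_n(s)$, $n\in\mathcal N$, are at least $2g$ apart. The other points of $\mathcal I$ have total measure $O(gR^{4m+1})$. Put $\eta_0=gR^{4m+2}$. We can then choose separated points $s_0<\dots<s_P$ with

$$\eta_0\le s_{i+1}-s_i\le3\eta_0,$$

such that $s_0$ and $s_P$ are within distance one of the two ends of $\mathcal I$.

*Step 2: passing from one point to the next.* Let $s=s_i$, $s'=s_{i+1}$ and $\eta=s'-s$. We check the hypotheses of lemma 5.

The interval $[3R/2,2R]$ has a subinterval of length $cR^{1-m}$ that contains none of the $E_n(s)$. Let $\ell=O(R^m)$ be the number of $E_n(s)$ below it. Since $s^{1/2}R^{1-m}\to\infty$, condition (i) holds. Moreover

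$$\ell\eta^{3/2}/g=O(R^{3-3m})\to0,\qquad\eta^2=o(g).$$

Let $j<\ell$, and let $n$ be the label of rank $j$ at $s$. The eigenvalue $\lambda_j(s)$ is at distance at least $g$ from the rest of the spectrum. So $\lambda_j-\nu_n$ is holomorphic and bounded by one on a disc $|\theta-s|<cg$. If $c$ is small, the ranks do not change along the real diameter, and there $|\lambda_j-\nu_n|\le R^{-\beta}$.

The two-constants theorem gives the bound $R^{-c_0\beta}$ on the disc of half the radius, with an absolute constant $c_0>0$. We fix $J$ so that $c_0\beta\ge100m$. By Cauchy's estimates, $\lambda_j-\nu_n$ and its first two derivatives are $o(g)$ at $s$. Together with (4.7), this gives (ii) and

$$a_j=\nu_n+o(g)\quad\text{on }[s,s'].$$

Both endpoints are separated, so (iii) holds too.

Call $n$ a *core label* if $e_0(n)\le5R/4$. At each $s_i$, a core label is attached to the unique eigenvalue within $g$ of $\nu_n(s_i)$, and hence to a component of $\Sigma^*$. By lemma 5, this component does not depend on $i$. By the same lemma, two core labels have the same component if their order at $s_0$ differs from their order at $s_P$, because they change order at some step.

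*Step 3: an inversion across rank $k$.* At $s_P$ we have $E_n-e_0(n)=O(R^{-m})$. By (4.5a), the order there is the harmonic one. So a core label of harmonic rank $j$ has component $\mathcal C_j$.

By (4.5b), there are points $\iota,\iota'$ of the simplex with $Q(\iota)>Q(\iota')$. Fix a small $\delta>0$. By (4.6), there are labels $n$ and $n'$, within $\delta R$ of $R\iota$ and $R\iota'$ respectively, such that

$$R-CR^{1-m}\le e_0(n)\le R<e_0(n')\le R+CR^{1-m}.$$

They are core labels. The harmonic rank of $n$ is at most $k$, and that of $n'$ is at least $k+1$. For small $\delta$ we have $e_1(n)-e_1(n')\ge cR^2$, so

$$E_n(s_0)-E_{n'}(s_0)\ge cR^{3/2-m}-O(R^{1-m})>0 .$$

Thus $n$ and $n'$ change order and have the same component. A label between them in the harmonic order changes order with at least one of the two, so it has this component as well. In particular $\mathcal C_k=\mathcal C_{k+1}$. □

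### 4.4. Generic coupling functions.

*Proof of theorem 2.* We first show that the hypotheses of lemma 6 hold on a dense subset of $C^\infty(\Omega)$. Starting from any $F$, we make four arbitrarily small perturbations.

1. Make the maximum unique and nondegenerate.

2. Adjust the Hessian so that $\omega_i=q_i2^{(i-1)/m}$ with positive rational $q_i$. These numbers are a basis of a number field of degree $m$. The field norm of $\omega\cdot v$ is then a nonzero rational with bounded denominator, and the other $m-1$ conjugates are $O(|v|)$. This gives (4.5a).

3. Subtract $by_1^4$ from $F$ near $y_0$, in normal coordinates that diagonalize the Hessian. This adds to $e_1(n)$ the expectation of $by_1^4$ in the $n$th oscillator state. So it adds $3b\,\iota_1^2/(2\omega_1^2)$ to $Q$. Since $m\ge2$, the function $\iota_1^2$ is not constant on the simplex, and (4.5b) holds for all $b$ with at most one exception.

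4. Make $F$ nonsingular by lemma 3, using a ball away from $y_0$. This preserves the preceding properties.

For the resulting $F$, lemma 6 puts all but finitely many sheets in one component, and lemma 4 puts the remaining sheets there too.

Let $\mathcal O_k$ be the set of $F$ for which the points $(1,\lambda_j(1))$, $j\le k$, lie in one component of $\Sigma^s$. We have just shown that $\mathcal O_k$ is dense. It is open, because a compact path of simple eigenvalues persists under small changes of $F$. By lemma 3, the nonsingular $F$ in $\bigcap_k\mathcal O_k$ form a dense $G_\delta$. This set is invariant under addition of constants, so its intersection with $C_0^\infty$ is a dense $G_\delta$ there.

For such $F$, all sheets lie in one component of $\Sigma^s$. By Rellich's theorem, each eigenvalue at $\theta<0$ lies on an analytic branch through $\theta=0$. No two of these branches coincide, so each is simple in a punctured complex disc around zero. It is therefore joined to a sheet within $\Sigma^s$. □

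One consequence concerns $\Lambda$ alone. Every analytic continuation of $\lambda_0$ satisfies $D(\theta,\lambda_0(\theta))=0$, and so is an eigenvalue. Under the continuation property, the Taylor series of $\lambda_0$ therefore determines all $\lambda_k(\theta)$ for $\theta>0$. Letting $\theta\downarrow0$ gives the whole spectrum of $A$, with multiplicities.

## 5. Inference of the fast process.

### 5.1. From eigenpairs to the system.

Define functions on $\Omega$ by

$$u_0=F,\qquad u_{j+1}=\nabla F\cdot\nabla u_j,\qquad\Phi=(u_0,\dots,u_{2m+1}).$$

As multiplication operators they satisfy

$$u_{j+1}=[[A,F],u_j]. \tag{5.1}$$

We call a system *admissible* if $F$ has the continuation property and $\Phi$ is injective.

**THEOREM 7.** *(a) For $m\ge2$ and every $A$ and $\alpha$, the system is admissible for a residual set of $F\in C_0^\infty$.*

*(b) Let $S$ be admissible, and let $S'$ be any system as in section 2. Then $c_M(S')=c_M(S)$ for all $M$ if and only if $S'$ is a lift of $S$.*

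In (b), the system $S'$ may have any dimension and need not be admissible.

*Proof of theorem 7.* (a) By theorem 2, we only need to consider injectivity. Since $u_1=|\nabla F|^2$, the map $\Phi$ separates critical points of $F$ from regular points. For $j\ge2$, induction gives

$$u_j=2\,\nabla^jF(\nabla F,\dots,\nabla F)+\text{a function of the $(j-1)$-jet of }F.$$

Hence $(u_1,\dots,u_{2m+1})$ is a submersion on the set of jets with $\nabla F\neq0$. Equality of its values at two regular points is a condition of codimension $2m+1$ on pairs of jets. So is the condition that two points be critical with the same value of $F$.

Pairs of points form a manifold of dimension $2m$. By the multijet transversality theorem [13, chapter II], $\Phi$ is injective for a dense set of $F$. Injectivity is a $G_\delta$ condition and is unaffected by adding a constant to $F$. This proves (a).

(b) A lift has $\pi_*\mu'=\mu$ and $\phi'_\theta=\phi_\theta\circ\pi$, so it has the same $\Lambda$ and $K$.

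Conversely, suppose that all Taylor coefficients agree. By analyticity, the two systems have the same $\Lambda$ and $K$ at all real arguments. By (2.3), $\alpha^2=\lim_{\theta\to\infty}2\Lambda(\theta)/\theta^2$. So they also have the same $\alpha$ and the same $\lambda_0$.

Let $\mathcal C$ be the component of $\Sigma^s$ for $S$ that contains the graph of $\lambda_0$. Suppose that $w\in L^2(\mu)$ and $\int w\phi_\theta\,d\mu=0$ for all real $\theta$. By the identity theorem, $\int w\phi\,d\mu=0$ for the eigenfunction $\phi$ at every point of $\mathcal C$. These include a complete eigenbasis of $H(1)$, so $w=0$. Thus the $\phi_\theta$ span a dense subspace. As the overlaps agree, $U\phi_\theta=\phi'_\theta$ defines a linear isometry

$$U:L^2(\mu)\to L^2(\mu'),\qquad U1=1.$$

For $v\in C^\infty(\Omega')$, consider the equation

$$\int(U\phi)\,(A'+\theta F'-z)v\,d\mu'=0,$$

where $\phi$ is the eigenfunction at $(\theta,z)\in\mathcal C$. It holds on the graph of $\lambda_0$, and therefore on all of $\mathcal C$. For $\theta=1$ and $\theta=2$, the isometry $U$ thus maps an eigenbasis of $A+\theta F$ to eigenfunctions of $A'+\theta F'$ with the same eigenvalues. So it intertwines these operators. Taking linear combinations, we obtain

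$$UF=F'U,\qquad UA=A'U\ \text{ on the domain of }A .$$

In particular $U$ maps smooth functions to smooth functions, because $C^\infty=\bigcap_k\operatorname{dom}A^k$.

Define $\Phi'=(u_0',\dots,u_{2m+1}')$ from $S'$. By (5.1), $Uu_j=u_j'U$. Hence $U(f\circ\Phi)=f\circ\Phi'$ for every polynomial $f$. Taking inner products with $1$ shows that $\Phi_*\mu=\Phi'_*\mu'$. The supports of these measures are $\Phi(\Omega)$ and $\Phi'(\Omega')$, which therefore coincide.

Now $\pi=\Phi^{-1}\circ\Phi'$ is a continuous surjection. By the Stone–Weierstrass theorem, $Uf=f\circ\pi$ for all continuous $f$. Since $U$ preserves smoothness, $\pi$ is smooth, and the intertwining relations become (2.1). □

### 5.2. Implications for the sample size.

Let $N=N(\epsilon)$, and let $\mathcal K$ be a compact class. An estimator $\hat S\in\mathcal K$ is *consistent at $S$* if, as $\epsilon\to0$, its distance to the members of $\mathcal K$ isomorphic to $S$ tends to zero in probability. In that case the manifold is identified with probability tending to one, and the coefficients converge in $C^\infty$ after a change of coordinates.

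We regard $\epsilon$ as known. Some normalization is unavoidable, since replacing $(\epsilon,A,F)$ by $(c\epsilon,c^2A,cF)$ does not change (1.1).

**THEOREM 8.** *(a) If (1.2) holds, then for every compact class $\mathcal K$ there is an estimator that is consistent at every admissible $S\in\mathcal K$.*

*(b) Suppose that $N\le\epsilon^{-k}$ along a sequence $\epsilon\to0$, for some integer $k\ge1$. Fix $\Omega$ with $m\ge2$, a generator $A$ and $\alpha>0$. Let $\mathcal G\subset C_0^\infty$ be residual, and let $\mathcal U\subset C_0^\infty$ be open and nonempty. Then there are $F,F'\in\mathcal G\cap\mathcal U$ that give admissible, non-isomorphic systems, such that the total variation distance between the laws of the increments tends to zero along the sequence.*

Thus (1.2) is necessary and sufficient for the conclusion of (a). By (b), the condition cannot be weakened by discarding a further meager set of functions $F$, or by knowing $F$ approximately.

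*Proof of theorem 8.* (a) Under (1.2), the bound (3.1) tends to zero for each $M$. By a diagonal argument there are $M_\epsilon\to\infty$ and $\delta_\epsilon\to0$ such that the true system belongs to

$$\hat{\mathcal K}=\{S'\in\mathcal K:\ |c_{M_\epsilon}(S')-\hat c_{M_\epsilon}|\le\delta_\epsilon\}$$

with probability tending to one, uniformly on $\mathcal K$. The set $\hat{\mathcal K}$ is compact. Among its members of smallest dimension, select measurably one of smallest Riemannian volume, and call it $\hat S$. If $\hat{\mathcal K}$ is empty, take any member of $\mathcal K$.

Let the true system $S$ be admissible. Consider any sequence $\epsilon\to0$ and any outcomes for which $S\in\hat{\mathcal K}$, and let $S'$ be a limit point of $\hat S$. Each $c_M$ is continuous, so $c_M(S')=c_M(S)$ for all $M$. By theorem 7, $S'$ is a lift of $S$.

The selection rule gives $m'\le m$. Hence $m'=m$, and $\pi$ is a Riemannian covering. The rule also gives $\operatorname{vol}\Omega'\le\operatorname{vol}\Omega$, so the covering has degree one. Every such limit point is therefore isomorphic to $S$. By compactness, $\hat S$ is consistent.

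(b) By theorem 7(a), we may assume that all members of $\mathcal G$ are admissible. Put $M=k+2$ and $c(F)=c_{2M}(\Omega,A,F,\alpha)$. By theorem 1(b), it suffices to find $F,F'\in\mathcal G\cap\mathcal U$ that give non-isomorphic systems and satisfy $c(F)=c(F')$.

The perturbation series shows that $c$ is a continuous polynomial map from $C_0^\infty$ to a finite-dimensional space. Let $r$ be the largest rank of its differential on $\mathcal U$. This rank is attained on an open set, in which we pick $F_*\ne0$. Let $\bar c$ consist of $r$ components of $c$ with independent differentials at $F_*$.

The powers of $F_*$ are linearly independent. So for some $q$, the differential of

$$s(F)=\int F^q\,d\mu$$

at $F_*$ is independent of those of $\bar c$. Note that isomorphic systems have the same value of $s$.

Write $C_0^\infty=E\oplus E'$, where $\dim E=r+1$, the subspace $E'$ is closed, and the differential of $(\bar c,s)$ at $F_*$ is invertible on $E$. We apply the inverse function theorem in $E$, with $e'\in E'$ as a parameter. It shows that $(\bar c,s,e')$ are continuous coordinates near $F_*$, smooth for fixed $e'$. Along a curve on which only $s$ varies, $\bar c$ is constant. Since the rank $r$ is maximal, $c$ is constant as well.

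A small translation of $s$ is therefore a homeomorphism between two nonempty open subsets of $\mathcal U$ that preserves $c$ and changes $s$. By Baire's theorem, some $F\in\mathcal G$ has its image $F'$ in $\mathcal G$. □

For a model with finitely many parameters, a fixed power of $1/\epsilon$ does suffice.

**COROLLARY 9.** *Let $S_b$ be systems on one manifold, depending real-analytically (in every $C^k$ norm) on $b$ in a neighborhood of a compact set $\mathcal B\subset\mathbb R^p$. Suppose that the true system $S_{b_*}$, $b_*\in\mathcal B$, is admissible, and that no $S_b$ with $b\in\mathcal B\setminus\{b_*\}$ is a lift of it. Then for every sufficiently large $M$ there is $\nu>0$ such that any minimizer $\hat b$ of $|c_M(S_b)-\hat c_M|$ over $\mathcal B$ satisfies*

$$\hat b-b_*=O_P\Big(\big(\epsilon^{-M}N^{-1/2}+e^{-\gamma T}\big)^{\nu}\Big).$$

*Proof of corollary 9.* The sets $\{b:c_M(S_b)=c_M(S_{b_*})\}$ are real-analytic and decrease with $M$. They are defined by analytic functions on one fixed neighborhood of $\mathcal B$, so by the Noetherian property they stabilize on $\mathcal B$. By theorem 7, their limit there is $\{b_*\}$. For large $M$, the Łojasiewicz inequality [7] gives

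$$|b-b_*|\le C\,|c_M(S_b)-c_M(S_{b_*})|^\nu\qquad(b\in\mathcal B).$$

Since $|c_M(S_{\hat b})-c_M(S_{b_*})|\le2|\hat c_M-c_M(S_{b_*})|$, the claim follows from (3.1). □

## 6. Conclusion.

At lowest order in $\epsilon$, the leading eigenpairs of a multiscale diffusion give the homogenized process. For the systems (1.1) with $m\ge2$ and generic $F$, we have shown that their full expansions give the fast process too. The reason is that the other eigenpairs of $A+\theta F$ are analytic continuations of the leading one. The expansion coefficients can be read from the cumulants of two consecutive increments, and this leads to the sharp condition (1.2) on the sample size.

The results have several restrictions. We have not treated a slow drift that depends on $X_t$, or feedback from $X_t$ to $Y_t$. Reversibility is used to order the sheets and to construct the isometry $U$. The case $m=1$ is not covered, because the low levels of a one-dimensional well do not cross. Genericity is meant in the sense of Baire, and we give no finite test for the admissibility of a given $F$. Finally, theorem 8(a) provides no rate of convergence. Its estimator shows what the data contain and is not proposed as a numerical method.

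## Appendix A. Proof of lemma 3.

Fix a relatively compact open subset $\mathcal V$ of $(\mathbb C\setminus\{0\})\times\mathbb C$ and a closed ball $O\subset\Omega$. Absence of singular points in a given compact set is an open condition on $F$. This proves the $G_\delta$ statement. By Baire's theorem in the space of smooth functions supported in $O$, it remains to remove the singular points in $\mathcal V$ by an arbitrarily small real perturbation supported in $O$.

**A.1. Choice of perturbations.** Let $G_1,G_2,\dots$ be real smooth functions supported in $O$ and dense in $L^2(O)$. We claim that there are $q$ and $\delta>0$ with the following property. If $\tilde F$ is complex with $\|\tilde F-F\|<\delta$, if $(\theta,z)\in\mathcal V$, and if $\phi,\tilde\phi$ are nonzero elements of $\ker(A+\theta\tilde F-z)$, then

$$\int G_i\,\phi\,\tilde\phi\,d\mu\ne0\quad\text{for some }i\le q. \tag{A.1}$$

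Otherwise take counterexamples with $q\to\infty$ and $\delta\to0$, normalized in $L^2$. They are bounded in $H^2$. A subsequence converges in $L^2$ to two nonzero eigenfunctions of some $H(\theta)$ whose product vanishes on $O$. One of them then vanishes on an open set, which contradicts unique continuation [5].

**A.2. Singular points do not persist.** Put $F_w=F+\sum_{i\le q}w_iG_i$ for small $w\in\mathbb C^q$. Let $Z$ be the set of $(w,\theta,z)$ such that $(\theta,z)\in\mathcal V$ is a singular point for $F_w$. Locally $Z$ is given by $d=\partial_\theta d=\partial_zd=0$, so it is a complex analytic set. It is therefore a countable union of complex manifolds, on each of which the projection to $w$ has constant rank. We show that this rank is always less than $q$.

If it were $q$, there would be a local holomorphic section $w\mapsto(\theta(w),z(w))$ of $Z$. Differentiating $d=0$ along it gives $\partial_wd=0$.

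Suppose that the eigenspace at some point of the section is spanned by one function $\phi$. By symmetry, $\phi$ is also the left eigenvector. Jacobi's formula then shows that $\partial_{w_i}d$ equals $\theta\int G_i\phi^2d\mu$ times a nonzero constant. This contradicts (A.1).

So the eigenspace has dimension at least two along the section. On an open set where its dimension is minimal, choose independent eigenfunctions $\phi_1,\phi_2$ that are holomorphic in $w$. Differentiating the eigenvalue equation for $\phi_a$ and pairing with $\phi_b$ gives

$$\int\big(\theta G_i+(\partial_{w_i}\theta)F_w-\partial_{w_i}z\big)\,\phi_a\phi_b\,d\mu=0,\qquad a,b\in\{1,2\}.$$

Thus the symmetric $2\times2$ matrices $(\int G_i\phi_a\phi_b\,d\mu)$, $i\le q$, span a space of dimension at most two. Some nonzero quadratic form in $(\phi_1,\phi_2)$ then integrates to zero against every $G_i$ with $i\le q$. Over $\mathbb C$, this form is a product of two nonzero linear forms. This again contradicts (A.1).

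It follows that the projection of $Z$ is contained in countably many complex submanifolds of $\mathbb C^q$ of dimension less than $q$. Each of them lies locally in the zero set of a nonzero holomorphic function, and so meets $\mathbb R^q$ in a null set. Hence almost every small real $w$ gives a function $F_w$ with no singular point in $\mathcal V$. □
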